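# The Size of Monotonic Metamodels for Gaussian Processes With Many Inputs: A Quasi-Polynomial Threshold

Claude

*Autonomous unpublished manuscript*

Monotonic metamodels with many inputs are often built by approximating Gaussian process (GP) sample paths with increasing functions from a small model, such as a low-order functional ANOVA model. This article determines how large the model must be as the number of inputs $d$ grows. We consider a GP with a twice differentiable product correlation function, equal length scales of order $\sqrt d$, and an increasing linear trend of fixed strength, possibly zero. Without constraints, polynomially many basis functions achieve any fixed mean squared accuracy. Under exact monotonicity in all inputs, no fixed space of dimension $d^{o(\log d)}$ is asymptotically more accurate than the monotone additive model, whatever its basis. The same holds for ANOVA models of order $o(\log d)$ with unlimited knots. The threshold is sharp: increasing polynomials of degree $O(\log d)$ beat the additive model by a fixed amount, and their error is arbitrarily small if the trend is strong enough. For strong trends, we also give an accurate, differentiable, monotonic metamodel that uses no basis expansion for the constraint and is evaluated in polynomial time.

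KEY WORDS: Computer experiments; Effect hierarchy; Functional ANOVA; Gaussian process projections; Shape-preserving approximation.

## 1. INTRODUCTION

Physical reasoning often shows that a simulator's output increases with each input. Lin and Dunson (2014) used this knowledge by projecting GP sample paths onto the increasing functions. Their projection is computed on a grid whose size is exponential in the number of inputs $d$. Tan (2017) projected instead onto a cone of monotone B-splines and proved convergence as the knots become dense, with $d$ fixed and all interactions present. To keep the model small, he retained only selected functional ANOVA components.

Later scalable methods also restrict the model. They include additive GPs (López-Lopera, Bachoc, and Roustant 2022), block-additive GPs (Deronzier et al. 2024), sums of monotone trees (Chipman et al. 2022), and transformed additive models (Kim and Mak 2026). The usual reason to expect a small model to suffice is effect hierarchy (Wu and Hamada 2009), which says that low-order effects carry most of the variance. However, this only provides an accurate small model. It need not provide one that is also monotone. For main effects there is no difficulty, since the additive part of an increasing function is increasing. The question is what happens to interactions.

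Existing theory does not settle this. In one variable, monotonicity does not change the order of polynomial approximation of smooth functions (DeVore 1977), and the best spaces for shape-preserving approximation were studied by Konovalov and Leviatan (2003). Gal and Gal (2004) gave estimates in fixed dimension. For large $d$, Bshouty and Tamon (1996) approximated monotone Boolean functions by polynomials of degree $O(\sqrt d)$, which need not be monotone. Lange and Vasilyan (2023) obtained monotone approximations in time $2^{\tilde O(\sqrt d)}$ at fixed accuracy. Ferreira Pinto (2024) bounded the distance to the cone of all increasing functions with a dimension-free constant, but this does not bound the size of a monotone model.

This article answers the question for product-correlation GPs whose interaction order stays bounded on average as $d$ grows. These processes obey effect hierarchy, and their interactions are spread evenly over the inputs. For a trend of fixed strength, we prove three results.

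1. Exactly monotone models of size $d^{o(\log d)}$ recover none of the interaction variance in the limit. This holds for every fixed basis and for several kinds of adaptively selected model.
2. Size $d^{O(\log d)}$ recovers a positive share of it, and nearly all of it under a strong trend.
3. Under a strong trend, a nonlinear construction recovers nearly all of it at polynomial cost.

Thus, under a strong trend, the loss in the first result is caused by the form of the model and can be avoided.

Section 2 describes the GP. Section 3 gives the lower bound and Section 4 the two constructions. Section 5 contains examples, including an explicit increasing function with the same behavior, and Section 6 concludes. The longer proofs are in the appendices.

## 2. GAUSSIAN PROCESS MODELS WITH MANY INPUTS

Let $\Omega=[-1,1]^d$ carry the uniform probability measure, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm, $\circ$ for the entrywise product, $[d]=\{1,\dots,d\}$, and $x^S=\prod_{i\in S}x_i$. A function is *increasing* if it is nondecreasing in every input. Let $\mathcal M$ be the cone of increasing functions in $L^2(\Omega)$ and $\mathcal A$ the space of additive functions. The projection of $f$ onto $\mathcal A$ is $f^{\rm add}$, and $f^{\rm int}=f-f^{\rm add}$. Limits are taken as $d\to\infty$.

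We study
$$Y=\beta\ell+G,\qquad \ell(x)=d^{-1/2}\sum_{i=1}^d x_i,\tag{1}$$
where the trend strength $\beta\ge0$ may depend on $d$. The process $G$ is a zero mean GP with
$$\operatorname{cov}\{G(x),G(x')\}=\prod_{i=1}^dR\Big(\frac{x_i-x_i'}{\sqrt d}\Big),\qquad R(t)=1-\tfrac32\lambda t^2+o(t^2)\ \text{ as } t\to0.\tag{2}$$
The correlation function $R$ and the number $\lambda>0$ are fixed. The Gaussian correlation and the Matérn correlations with smoothness above one satisfy (2). Length scales of order $\sqrt d$ keep the correlation of two typical points away from zero and one, and are recommended for large $d$ by Hvarfner, Hellsten, and Nardi (2024).

Let $X,X'$ be independent and uniform on $[-1,1]$, and put $\rho=R((X-X')/\sqrt d)$. Symmetry gives $E(X\rho)=0$, and (2) gives
$$\lambda_0=E\rho=1-\lambda/d+o(1/d),\qquad \lambda_1=3E(XX'\rho)=\lambda/d+o(1/d).$$
Hence the coefficients of $G$ on the orthonormal functions $3^{|S|/2}x^S$ are independent. The projection of $G$ onto those with $|S|=k$ is
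$$G_k=c_k\sum_{|S|=k}\xi_Sx^S,\qquad c_k^2=\lambda_0^{d-k}(3\lambda_1)^k,\tag{3}$$
where the $\xi_S$ are independent standard normal variables. Write $G_{\le k}=G_0+\dots+G_k$. Since $E\|G\|^2=1$,
$$E\|G_k\|^2\to\nu_k=\frac{e^{-\lambda}\lambda^k}{k!},\qquad E\|G-G_{\le k}\|^2\to\varepsilon_k=\sum_{j>k}\nu_j.\tag{4}$$
Thus $O(d^k)$ unconstrained basis functions give limiting error $\varepsilon_k$, which decreases factorially in $k$. Letting $k$ grow in (4) also shows that
$$E\|Y^{\rm int}\|^2\to\varepsilon_1,\qquad E\|Y^{\rm add}-\beta\ell-G_0-G_1\|^2\to0.\tag{5}$$

We measure the accuracy of a class $\mathcal F\subset L^2(\Omega)$ by
$$\mathcal E(\mathcal F)=E\inf_{f\in\mathcal F}\|Y-f\|^2.$$
A lower bound on $\mathcal E$ applies to every fitting method, including weighted projection.

## 3. A LOWER BOUND FOR MONOTONE METAMODELS

### 3.1 Model Size

A nonrandom class $\mathcal F$ has *size at most $N$* if one of the following holds:

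(i) the arrays $(\langle f,x^S\rangle)_{S\subset[d]}$, $f\in\mathcal F$, span a space of dimension at most $N$;

(ii) $\sum_S|\langle f,x^S\rangle|\le N\max(1,\|f\|)$ for every $f\in\mathcal F$.

This definition covers the following models.

- Any linear space of dimension $N$ satisfies (i).
- The functions with no interactions of order above $K$ satisfy (i) with $N=(d+1)^K$. Their components can be arbitrary.
- The union of all hierarchical ANOVA models with at most $N^2$ components satisfies (ii), by the Cauchy–Schwarz and Bessel inequalities. The components and knots may therefore be selected after seeing $Y$.
- The sums $\sum_t\prod_if_{ti}(x_i)$ with $\sum_t\prod_i\|f_{ti}\|_\infty\le N$ satisfy (ii), because $|E\phi(X)|+|EX\phi(X)|=\max_\pm|E(1\pm X)\phi(X)|\le\|\phi\|_\infty$. These include tree ensembles and product-correlation expansions with total absolute weight at most $N$.

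### 3.2 Main Result

**Theorem 1.** *Let $Y$ be given by (1)–(2). Let $\mathcal F$ have size at most $N$, where $N\ge d$ and*
$$\log N\cdot\log(2+\beta)=o(\log^2d).\tag{6}$$
*Then*
$$\mathcal E(\mathcal F\cap\mathcal M)\ \ge\ \mathcal E(\mathcal A\cap\mathcal M)-o(1)\ \ge\ \varepsilon_1-o(1).$$
*Moreover, let $\mathcal R\subset\mathcal F\cap\mathcal M$ be a closed convex cone that contains the additive part of each of its members. Then the unweighted projection of $Y$ onto $\mathcal R$ satisfies $E\|(P_{\mathcal R}Y)^{\rm int}\|^2\to0$.*

For fixed $\beta$, condition (6) says $N=d^{o(\log d)}$, which allows all interactions up to order $o(\log d)$. The last statement says that the projection leaves these interactions unused. The theorem follows from the next inequality, proved in Appendix A.

**Proposition 1.** *There are absolute constants $C,c>0$ with the following property. Let $2\le k\le d$ and $Z_k=\binom dk^{-1/2}\sum_{|S|=k}\xi_Sx^S$. If $\mathcal F$ has size at most $N$ and $N\ge d^k$, then*
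$$\Big\{E\sup_{f\in\mathcal F\cap\mathcal M}\frac{\langle f,Z_k\rangle^2}{\max(1,\|f\|)^2}\Big\}^{1/2}\le\Big\{C\exp\Big(-\frac{c\log^2d}{\log N}\Big)\Big\}^{k-1}.$$

To see the idea, suppose $f$ is increasing and correlated with $Z_2$. Then $\partial_if$ is correlated with the linear form $\sum_j\xi_{ij}x_j$, which takes very negative values on a small part of the cube. To stay nonnegative there, $\partial_if$ must also contain higher powers of that form. These are interactions of $f$ shaped like stars. Differentiating a star at one of its leaves creates the same problem again and forces a larger tree. The trees continue to matter until they have about $\log d$ vertices, and a small model cannot represent them.

*Proof of Theorem 1.* Fix $k\ge2$ and set
$$V=\sum_{j=2}^k\ \sup_{f\in\mathcal F\cap\mathcal M}\frac{|\langle f,G_j\rangle|}{\max(1,\|f\|)},\qquad D=(G-G_{\le k})^{\rm int}.$$
Each $G_j$ is a bounded multiple of $Z_j$. Proposition 1, with $N^k$ in place of $N$, and (6) give
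$$(1+\beta)^2EV^2\to0.\tag{7}$$
Let $\Delta=\inf_{f\in\mathcal A\cap\mathcal M}\|Y-f\|^2$, so that $\|Y^{\rm int}\|^2\le\Delta\le\|G\|^2$. For $f\in\mathcal F\cap\mathcal M$, the function $f^{\rm add}$ is increasing. Since $Y^{\rm int}=G_2+\dots+G_k+D$,
$$\|Y-f\|^2=\|Y-f^{\rm add}\|^2-2\langle Y^{\rm int},f^{\rm int}\rangle+\|f^{\rm int}\|^2\ge\Delta-2V\max(1,\|f\|)-\|D\|^2.$$
If $\|Y-f\|^2\le\Delta$, then $\|f\|\le\beta+2\|G\|$. Therefore
$$\inf_{f\in\mathcal F\cap\mathcal M}\|Y-f\|^2\ge\Delta-2V(1+\beta+2\|G\|)-\|D\|^2.$$
Take expectations, use (4), (5), and (7), and then let $k\to\infty$. This proves the first claim.

For $f=P_{\mathcal R}Y$, we have $\|f\|\le\|Y\|$ and $\langle Y-f,f^{\rm add}-f\rangle\le0$. The latter says $\|f^{\rm int}\|^2\le\langle Y^{\rm int},f^{\rm int}\rangle$. Hence $\|f^{\rm int}\|^2\le2V(1+\|Y\|)+\|D\|^2$, and the second claim follows in the same way. ∎

An experiment of ordinary size, such as $10d$ runs, does not remove the loss.

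**Corollary 1.** *Let $Y^*$ be the posterior process given fixed outputs at $n=o(d^2)$ fixed design points, with known covariance (2). Suppose that the posterior mean $\mu$ satisfies $\|\mu\|=O(1+\beta)$. Under the conditions of Theorem 1,*
$$E\inf_{f\in\mathcal F\cap\mathcal M}\|Y^*-f\|^2\ge\varepsilon_1-o(1).$$

*Proof.* We can write $Y^*=\mu+G-\hat G$, where $\hat G$ is the conditional mean of $G$ given its own design values. Let $H=G_2+\dots+G_k$. Its orthonormal coefficients are independent with variances $O(d^{-2})$. The function $\hat G$ lies in a fixed space of dimension at most $n$ and has $E\|\hat G\|^2\le1$. Hence
$$E|\langle\mu-\hat G,H\rangle|=O\{(1+\beta+\sqrt n)/d\},$$
which tends to zero because (6) implies $\beta=d^{o(1)}$. Apply $\|Y^*-f\|^2\ge2\langle Y^*-f,H\rangle-\|H\|^2$ to those $f$ with $\|Y^*-f\|\le\|H\|$. This gives
$$\inf_{f\in\mathcal F\cap\mathcal M}\|Y^*-f\|^2\ge\|H\|^2-2|\langle\mu-\hat G,H\rangle|-2V(1+\|Y^*\|+\|H\|).$$
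Now use (7) and let $k\to\infty$. ∎

## 4. MONOTONE METAMODELS THAT RETAIN INTERACTIONS

### 4.1 Polynomials of Logarithmic Degree

Let $\mathcal P_K$ be the polynomials of total degree at most $K$. This space has dimension at most $(d+1)^K$ and no interactions of order above $K$. The next result is proved in Appendix B.

**Theorem 2.** *Let $Y$ be given by (1)–(2).*

*(a) For each fixed $k\ge2$, there are constants $\beta_k$ and $C_k$, depending only on $k$ and $\lambda$, such that if $\beta\ge\beta_k$ and $K\ge k(2\log d/\log\beta+5)$, then*
$$\mathcal E(\mathcal P_K\cap\mathcal M)\le2\varepsilon_k+C_k\beta^{-2}+o(1).$$

*(b) There are constants $C,c>0$, depending only on $\lambda$, such that for any $\beta\ge0$ and $K\ge C\log d$,*
$$\mathcal E(\mathcal P_K\cap\mathcal M)\le\mathcal E(\mathcal A\cap\mathcal M)-c+o(1).$$

Theorems 1 and 2 locate the threshold. For every fixed $\beta\ge0$, including the stationary GP, beating the monotone additive model by a fixed amount takes
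$$\text{dimension } d^{\Theta(\log d)},\qquad\text{or interaction order }\Theta(\log d).$$
If $\beta\to\infty$ with $\beta\le d$, the transition is complete. Every space of dimension $N\ge d$ has error at least $\varepsilon_1-o(1)$ when $\log N\log\beta/\log^2d\to0$. Some space of dimension at most $N$ has error tending to zero when this ratio tends to infinity.

### 4.2 A Nonlinear Metamodel

The threshold can be avoided by fitting a small unconstrained model $Q$ and then correcting it. Suppose that $Q\in C^2(\Omega)$ and that its Hessian has operator norm at most $\Lambda>0$ on $\Omega$. Define
$$\tilde Q(x)=\psi(x)+\max_{y\in\Omega,\ y\le x}\{Q(y)-\psi(y)\},\qquad\psi(x)=\Lambda\sum_{i=1}^d(1+x_i)^2.\tag{8}$$
Subtracting and restoring a quadratic is a familiar regularization device (Lasry and Lions 1986). Here it makes the maximization concave and controls the gradient of the correction.

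**Theorem 3.** *The function $\tilde Q$ is increasing and has a Lipschitz gradient. It equals $Q$ at every point where $\min_i\partial_iQ\ge4\Lambda$. With $q_0=\langle\tilde Q-Q,1\rangle$,*
$$\|\tilde Q-q_0-Q\|^2\le\frac{64}{\pi^2}\sum_{i=1}^d\|(4\Lambda-\partial_iQ)_+\|^2.\tag{9}$$

Inequality (9) resembles the directed Poincaré inequality of Ferreira Pinto (2024). That inequality needs no margin $4\Lambda$. The gain in (9) is an explicit increasing function that is cheap to evaluate.

Now take $Q=\beta\ell+G_{\le k}$. Lemma B.1 provides a constant $L_0$, depending only on $\lambda$, such that $\Lambda=2L_0/\sqrt d$ is a valid Hessian bound with probability at least $1-4^{-d}$ for large $d$. On the remaining event, let $\Lambda$ be the smallest valid bound.

**Corollary 2.** *For this $Q$ and fixed $k$,*
$$E\|Y-(\tilde Q-q_0)\|^2\le2\varepsilon_k+Ce^{-c\beta^2}+o(1),$$
*where $C,c>0$ depend only on $\lambda$. In particular, $\mathcal E(\mathcal M)\le Ce^{-c\beta^2}+o(1)$.*

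Both results are proved in Appendix C.

### 4.3 Algorithm

The value $\tilde Q(x)$ is computed as follows.

1. Set $y=x$.
2. Replace $y$ by $y+\nabla(Q-\psi)(y)/(2\Lambda)$, and truncate each $y_i$ to $[-1,x_i]$.
3. Repeat Step 2 until convergence, and return $\psi(x)+Q(y)-\psi(y)$.

**Remark 1.** Step 2 is a contraction with factor $1/2$. The maximizer is therefore found to accuracy $\epsilon$ in $O(\log(d/\epsilon))$ steps. For the $Q$ of Corollary 2, each step costs $O(d^k)$ operations. The constant $q_0$ does not affect monotonicity and can be estimated by Monte Carlo.

## 5. EXAMPLES

### 5.1 Example 1: The Matérn Correlation

Tan (2017) used $R(t)=(1+\sqrt6|t|/\theta)\exp(-\sqrt6|t|/\theta)$, for which $\lambda=2/\theta^2$. Take $\theta=\sqrt2$ and a large fixed $\beta$. In the limit, interactions carry $\varepsilon_1\approx26.4\%$ of the variance of $G$. An unconstrained three-factor model leaves only $\varepsilon_3\approx1.9\%$ unexplained, and the projection onto $\mathcal M$ leaves almost nothing. Every monotone spline model of fixed interaction order leaves at least $\varepsilon_1$, however many knots it has.

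### 5.2 Example 2: Response of a Linear System

The same loss occurs for a response that is exactly increasing. Let $a=\beta/\sqrt d$ and $g=3Z_2$, so that $\|g\|\to1$ in probability. Write $g(x)=a\,x^TBx$ with $B$ symmetric. Consider the computer model that solves a linear system and reports a weighted sum of the solution:
$$u=\mathbf 1+B\operatorname{diag}(x)\,u,\qquad F(x)=a\,x^Tu-F_0,$$
where the constant $F_0$ gives $F$ mean zero. When the system is nonsingular on $\Omega$, we have $\partial_iF=au_i^2\ge0$. Resolvent formulas of this kind are classical in the theory of operator monotone functions (Agler, McCarthy, and Young 2012).

**Corollary 3.** *Fix $\epsilon\in(0,1)$ and then a sufficiently large $\beta$. Let $\mathcal F$ have size $d^{o(\log d)}$. For all large $d$, with probability at least $1-\epsilon$, the function $F$ is well defined and increasing, and its $L^2$ distance is*

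- *at most $\epsilon$ from a quadratic polynomial;*
- *at most $1+\epsilon$ from an increasing linear function;*
- *at least $1-\epsilon$ from every increasing member of $\mathcal F$;*
- *at most $\epsilon$ from an increasing polynomial of degree $O(\log d)$.*

The proof is in Appendix B.

## 6. CONCLUSIONS

Effect hierarchy does not by itself justify a small monotone model. For the GP (1)–(2) with a fixed trend strength, exact monotonicity raises the number of basis functions needed to represent interactions from $O(d^2)$ to $d^{\Theta(\log d)}$. When the trend is strong, correcting an unconstrained fit by (8) avoids this cost.

The lower bound concerns many small interactions and monotonicity in all inputs over the whole cube. It does not apply to a few large interactions, which is the case Tan (2017) had in mind. It is also asymptotic, and its constants are too weak to show at what $d$ the loss becomes important. Finally, for fixed $\beta$, we have not shown that degree $O(\log d)$ brings the error arbitrarily close to $\mathcal E(\mathcal M)$. This remains open.

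## APPENDIX A: PROOF OF PROPOSITION 1

We use two forms of hypercontractivity (O'Donnell 2014, chaps. 9 and 11). A polynomial of degree $j$ in independent uniform signs and standard normal variables satisfies $\|\cdot\|_q\le(q-1)^{j/2}\|\cdot\|_2$ for $q\ge2$. The Ornstein–Uhlenbeck operator with correlation $1/2$ is a contraction from $L^2$ to $L^4$.

Tree-indexed polynomials like those below appear in the analysis of message passing (Bayati, Lelarge, and Montanari 2015). The fourth moment calculation in Step 2 is in the spirit of Nualart and Peccati (2005).

### A.1 Reduction to Two Levels

For $f\in\mathcal F\cap\mathcal M$ and $z\in\{-1,1\}^d$, put
$$p(z)=\Big\langle f,\prod_i(1+z_ix_i)\Big\rangle\Big/\max(1,\|f\|).$$
The density $(1+z_ix_i)/2$ increases stochastically with $z_i$, so $p$ is increasing. Its Fourier coefficients are $\hat p(S)=\langle f,x^S\rangle/\max(1,\|f\|)$. Let $\mathcal Q$ be the set of these functions $p$.

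In the rest of this appendix, $x$ is uniform on $\{-1,1\}^d$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $x$, while $\|\cdot\|_2$ refers to $(\xi,x)$ jointly. We must bound $E\sup_{p\in\mathcal Q}\langle p,Z_k\rangle^2$.

Each $p\in\mathcal Q$ has $\|p\|\le1$. Either $\mathcal Q$ spans at most $N$ dimensions, or $\sum_S|\hat p(S)|\le N$ throughout $\mathcal Q$. For each $i$, the discrete derivatives $p_i=\sum_{S\ni i}\hat p(S)x^{S\setminus i}$ are nonnegative and inherit these properties. Set
$$K=\lceil16\log N/\log d\rceil,\qquad\delta=C_1d^{-1/(32K)},$$
where $C_1$ is a large absolute constant. Below, $C$ denotes absolute constants that do not depend on $C_1$. The left side of Proposition 1 is at most one, so we may assume $\delta\le1$. Then $d\ge C_1^{32K}$. In particular, $d$ is large, $K\le\log d$, and $C^K\le d^{1/32}$.

### A.2 Tree Polynomials

An *edge* is a set of $k$ vertices. A *tree* is built from one edge by repeatedly adding an edge that contains exactly one existing vertex. Every tree has a *leaf*, that is, a vertex lying in only one edge. For a copy $\tau$ of a tree $T$ with vertex set $V(\tau)\subset[d]$, let $\xi^\tau=\prod_{e\in\tau}\xi_e$. If $T$ has $n_T$ copies, define
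$$Z_T=n_T^{-1/2}\sum_\tau\xi^\tau x^{V(\tau)},\qquad\gamma(T)=\Big\{E\sup_{p\in\mathcal Q}\langle p,Z_T\rangle^2\Big\}^{1/2}.$$
Then $\|Z_T\|_2=1$, and $Z_T=Z_k$ when $T$ is a single edge.

Let $T$ have $m+1$ vertices, where $m\le K$, and root it at a leaf. The nonroot vertices remain connected when the root is removed. Each edge has one vertex nearest the root, and we call its other vertices its *children*. Every nonroot vertex is a child of exactly one edge.

Let $n$ be the number of copies of $T$ with root at a given $i\in[d]$, and let $\bar r=\lfloor K/m\rfloor$. Put $W_{i,0}=1$ and, for $1\le r\le\bar r$,
$$W_{i,r}=n^{-r/2}\sum_{\{\tau_1,\dots,\tau_r\}}\ \prod_{j=1}^r\xi^{\tau_j}x^{V(\tau_j)\setminus i}.$$
The sum is over unordered sets of copies rooted at $i$ that pairwise share only $i$. Different sets give different monomials in $\xi$, so $\|W_{i,r}\|_2^2\le1/r!$, with equality for $r=1$.

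Let $T^r$ be the tree formed by joining $r$ copies of $T$ at their roots. By symmetry,
$$d^{-1/2}\sum_ix_iW_{i,r}=\alpha_rZ_{T^r},\qquad\alpha_1\ge1,\qquad0\le\alpha_r\le\sqrt{(rm+1)/r!}.\tag{A.1}$$
The bounds hold because all coefficients are nonnegative and each copy of $T^r$ arises from at most $rm+1$ values of $i$.

**Lemma A.1.** *For $|t|\le\delta^{-m}$ and each $i$, there is a function $\Psi_i(\xi,x)\ge0$, not depending on $x_i$, such that*
$$\Psi_i=\sum_{r=0}^{\bar r}t^rW_{i,r}+\Psi_i'+\Psi_i''.$$
*Here $\Psi_i'$ has degree at most $K$ in $x$, and*
$$\|\Psi_i'\|_2^2\le\frac1{K+1},\qquad E\sup_{p\in\mathcal Q}\langle p_i,\Psi_i''\rangle^2\le\frac1d.$$

### A.3 The Lemma Implies the Proposition

Monotonicity gives $d^{-1/2}\sum_i\langle p_i,\Psi_i\rangle\ge0$. In this sum, the term with $r=0$ equals $\langle p,\ell\rangle\le1$. By (A.1), the term with $r\ge1$ equals $t^r\alpha_r\langle p,Z_{T^r}\rangle$.

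Each of the two remainders contributes a quantity whose supremum in absolute value over $p$ has $L^2(\xi)$ norm at most one. For $\Psi_i''$ this is the triangle inequality. For $\Psi_i'$ it follows from the Cauchy–Schwarz inequality and $\sum_i\|p_i^{\le K}\|^2\le K+1$, where the superscript denotes truncation by degree. Using both $t$ and $-t$, we obtain
$$t\,\gamma(T)\le5+\sum_{r=2}^{\bar r}t^r\sqrt{(rm+1)/r!}\ \gamma(T^r),\qquad0<t\le\delta^{-m}.\tag{A.2}$$

We claim that $\gamma(T)\le240m\delta^m$ for every tree with $m\le K$, and use downward induction on $m$. Take $t=\delta^{-m}/(24m)$. The tree $T^r$ has $rm+1$ vertices, with $m<rm\le K$. So the sum in (A.2), which may be empty, is at most
$$\sum_{r\ge2}(24m)^{-r}\sqrt{2rm/r!}\ 240rm\le\frac5{12}\sum_{r\ge2}r\sqrt{2r/r!}\le5.$$
Hence $\gamma(T)\le10/t=240m\delta^m$. A single edge has $m=k-1\le K$, so its $\gamma$ is at most $(480\delta)^{k-1}$. Since $K\le17\log N/\log d$, Proposition 1 follows. ∎

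### A.4 Proof of Lemma A.1

*Step 1: A random coloring.* Independently give each $j\ne i$ a uniform block label in $[m]$ and a uniform color in $\mathbb Z_3$. Give $i$ the color $0$. Let $B_1,\dots,B_m$ be the blocks. Call a copy rooted at $i$ *kept* if it has one vertex in each block and the color of each vertex is its distance from $i$ modulo 3. This has probability $m!/(3m)^m$. The events are independent for copies that pairwise share only $i$.

Fix the labels and colors. Let $W_r^\circ$ be $W_{i,r}$ restricted to kept copies, and write
$$W_1^\circ=\sum_Uh_U(\xi)x^U=\sum_{j\in B_1}x_jv_j.$$
Here $U$ runs over sets with one element in each block, and the vector $v$ depends on $\xi$ and on blocks $2,\dots,m$. For $u\ge2$, we have $v=M_ux_{B_u}$ for a matrix $M_u$ that does not depend on blocks $1$ and $u$. Put $\Gamma_u=M_u^TM_u$.

Let $e_r$ denote the $r$th elementary symmetric polynomial, and let $H_r=e_r\{(x_jv_j)_{j\in B_1}\}$. This function has degree exactly $r$ in block 1 and at most $r$ in each other block. Its component of degree $r$ in every block is $W_r^\circ$.

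*Step 2: A likely event.* Let $\eta=27^mm^2/(d-1)$. With moments taken over $(\xi,x)$, we claim that $E|v|^2\le1$ and
$$E\sum_jv_j^4\le\eta,\qquad E\|\Gamma_u\|_F^2\le\eta,\qquad\operatorname{var}(|v|^2)\le\eta.\tag{A.3}$$
Put $n_0=\binom{d-1}m$. Symmetry before coloring gives $Eh_U^2\le1/n_0$, so $E|v|^2\le1$. Hypercontractivity gives $Eh_U^4\le9^m/n_0^2$.

After averaging over $x$, each of $E\sum_jv_j^4$, $E\|\Gamma_u\|_F^2$, and $E|v|^4$ is a sum of terms $E(h_{U_1}h_{U_2}h_{U_3}h_{U_4})$ in which the four indices in every block are equal in pairs. There are at most $3^m$ pairing patterns. Given the pattern, the term is determined by $U_1$ and by the set $U'$ formed from the other pair in each block.

At most $n_0^2m^2/(d-1)$ pairs $(U_1,U')$ intersect. By Hölder's inequality, all such terms together contribute at most $\eta$.

Suppose now that $U_1\cap U'=\emptyset$. Each vertex of $U_1$ then lies in exactly one of $U_2,U_3,U_4$, which we call its partner. If the pairing is not the same in all blocks, connectedness shows that every copy on $U_1\cup\{i\}$ has an edge containing two vertices with different partners. The normal variable of that edge occurs only once in the product, so the term vanishes.

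For $\sum_jv_j^4$, the sets $U_1$ and $U'$ always meet in block 1. For $\|\Gamma_u\|_F^2$, blocks 1 and $u$ have different pairings. For $|v|^4$, the remaining terms have $U_1=U_2$ disjoint from $U_3=U_4$. By independence, they sum to at most $(E|v|^2)^2$. This proves (A.3).

Let $\kappa=d^{-1/8}$, and let $\mathcal O$ be the event that
$$|v|^2\le2,\qquad\max_j|v_j|\le\kappa,\qquad\operatorname{tr}\Gamma_u\le2\ \text{ and }\ \|\Gamma_u\|_F\le\kappa\ \text{ for all }u\ge2.$$
Since $\operatorname{tr}\Gamma_u$ is a conditional expectation of $|v|^2$, (A.3) gives $P(\mathcal O^c)\le3m\eta\kappa^{-4}\le C^Kd^{-1/2}$. The event does not involve block 1. Averaging over that block gives, for every $\xi$,
$$\|1_{\mathcal O}H_r\|^2\le2^r/r!.\tag{A.4}$$

*Step 3: Low degree in one block is rare.* For $u\ge2$, let $\Pi_{u,q}$ project onto the monomials with at most $q$ variables from $B_u$. We claim that, for every $\xi$ and $r\ge1$,
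$$\|\Pi_{u,q}(1_{\mathcal O}H_r)\|^2\le C^r\kappa^{r-q}.\tag{A.5}$$
Form $x'$ from $x$ by multiplying the coordinates in $B_u$ by independent signs $\epsilon_l$ with mean $\kappa$. Primes denote evaluation at $x'$, and $w=v\circ v'$. Fourier expansion and averaging over block 1 give
$$\kappa^q\|\Pi_{u,q}(1_{\mathcal O}H_r)\|^2\le E_{x,\epsilon}(1_{\mathcal O}H_r1_{\mathcal O'}H_r')=E_{x,\epsilon}\{1_{\mathcal O}1_{\mathcal O'}e_r(w)\}.$$
For complex $z$, we have $|\prod_j(1+zw_j)|\le\exp(|z||e_1(w)|+|z|^2|w|^2/2)$. Cauchy's estimate on the circle of radius $r/(|e_1(w)|+\sqrt r|w|)$ yields
$$|e_r(w)|\le(e/r)^r\,(|e_1(w)|+\sqrt r|w|)^r.$$

On $\mathcal O\cap\mathcal O'$, we have $|w|\le\sqrt2\kappa$. Also $e_1(w)=x_{B_u}^T\Gamma_ux'_{B_u}$. Condition on the other blocks, and retain from the indicators only the two bounds on $\Gamma_u$. The diagonal part $\sum_l(\Gamma_u)_{ll}\epsilon_l$ has mean between $0$ and $2\kappa$, and its $L^r$ norm is at most $C\sqrt r\kappa$ by Hoeffding's inequality. Given $\epsilon$, the off-diagonal part is a quadratic in $x$ with $L^2$ norm at most $\sqrt2\kappa$. Its $L^r$ norm is therefore at most $Cr\kappa$. Thus the expectation is at most $(C\kappa)^r$, which proves (A.5).

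*Step 4: The function $\Psi_i$ and its low-degree part.* Let
$$\omega=\frac{m!}{(3m)^m}\,2^{-m-m/(k-1)}\ge36^{-m},\qquad s=t/\omega,\qquad\bar s=(36/\delta)^m.$$
Then $\max(1,|s|)\le\bar s\le d^{1/32}$. Since $|s|\kappa\le1$, the function
$$\Psi^\circ=1_{\mathcal O}\prod_{j\in B_1}(1+sx_jv_j)=\sum_{r\ge0}s^r1_{\mathcal O}H_r$$
is nonnegative.

First let $r\le\bar r$. Then $H_r$ has degree at most $2K$ in $(\xi,x)$. The Cauchy–Schwarz inequality, hypercontractivity, and (A.4) give
$$\|1_{\mathcal O^c}H_r\|_2^2\le9^KP(\mathcal O^c)^{1/2}\,(2+\|1_{\mathcal O^c}H_r\|_2^2).$$
The factor before the parenthesis is at most $\kappa/4$, so $\|1_{\mathcal O^c}H_r\|_2^2\le\kappa$. Let $\Pi$ project onto monomials of degree at least $r$ in every block. Then
$$1_{\mathcal O}H_r-W_r^\circ=(I-\Pi)(1_{\mathcal O}H_r)-\Pi(1_{\mathcal O^c}H_r).$$
By (A.5) with $q=r-1$, the squared norm of this difference is at most $(mC^r+1)\kappa$.

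Next let $r>\bar r$. Since $m(\bar r+1)>K$, a monomial of $1_{\mathcal O}H_r$ with total degree at most $K$ has at most $\bar r$ variables in some block $u\ge2$. So (A.5) gives $\|(1_{\mathcal O}H_r)^{\le K}\|_2^2\le mC^r\kappa^{r-\bar r}$.

Terms with different $r$ are orthogonal, $C\bar s^2\kappa\le1/2$, and $m(\bar r+1)\le2K$. Therefore, for $C_1$ large,
$$\Big\|(\Psi^\circ)^{\le K}-\sum_{r\le\bar r}s^rW_r^\circ\Big\|_2^2\le C^K\bar s^{\,2(\bar r+1)}\kappa\le\Big(\frac{36^4C}{C_1^4}\Big)^K\le\frac1{K+1}.\tag{A.6}$$

Let $\mathsf N$ apply the Ornstein–Uhlenbeck operator in $\xi$ and the noise operator in $x$, both with correlation $1/2$. It preserves nonnegativity, contracts $L^2$, and multiplies a multilinear monomial of degree $j$ by $2^{-j}$. Define $\Psi_i$ as the average of $\mathsf N\Psi^\circ$ over labels and colors. This operation sends $s^rW_r^\circ$ to $t^rW_{i,r}$. Thus (A.6) gives the required bound for $\Psi_i'=\Psi_i^{\le K}-\sum_{r\le\bar r}t^rW_{i,r}$.

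*Step 5: The high-degree part.* It remains to bound $\Psi_i''=\Psi_i^{>K}$. By (A.4), the part of $\Psi^\circ$ of degree $l$ has squared norm at most
$$b_l=\sum_{r\le l}(2\bar s^2)^r/r!\le\min\{e^2d^{l/16},\ \exp(2d^{1/16})\}.$$
Average over $\xi$, labels, and colors. By permutation symmetry, each Fourier coefficient of $\Psi^\circ$ of degree $l$ has mean square at most $b_l/\binom{d-1}l$. Put $\sigma_l^2=4^{-l}b_l/\binom{d-1}l$. Then the degree $l$ coefficients of $\mathsf N\Psi^\circ$ have mean square at most $\sigma_l^2$. By hypercontractivity in $\xi$, those of $\Psi_i$ have fourth moment at most $\sigma_l^4$. Moreover,
$$\Sigma=\sum_{l>K}\binom{d-1}l\sigma_l^4\le d^{-K/2}.$$
Indeed, for $l\le d^{1/4}$ the bound $\binom{d-1}l\ge(d^{3/4}/2)^l$ makes the summand at most $e^48^{-l}d^{-5l/8}$. The other summands total at most $2\cdot16^{-d^{1/4}}\exp(4d^{1/16})$.

If $\mathcal F$ satisfies (ii), then
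$$E\sup_p\langle p_i,\Psi_i''\rangle^2\le N^2E\max_{|U|>K}\hat\Psi_i(U)^2\le N^2\Sigma^{1/2}.$$

If $\mathcal F$ satisfies (i), we use the colors. Fix the labels, the colors, and a sign vector $\epsilon$. Whenever an edge $e$ has one vertex of some color $c$ and $k-1$ vertices of color $c+1$, multiply $\xi_e$ by the product of the $\epsilon_j$ over the latter vertices. This rule is unambiguous modulo 3. In a kept copy, these vertices are the children of $e$, so $h_U$ is multiplied by $\epsilon^U$. The conditions defining $\mathcal O$ are unaffected by changing signs of entries of $v$ or conjugating $\Gamma_u$ by a diagonal sign matrix. Hence $\Psi^\circ(\xi,x)$ becomes $\Psi^\circ(\xi,\epsilon\circ x)$.

This change of signs preserves the law of $\xi$ and commutes with $\mathsf N$. It follows that distinct Fourier coefficients of $\mathsf N\Psi^\circ$ are orthogonal in $L^2(\xi)$. The projection of $(\mathsf N\Psi^\circ)^{>K}$ onto the span of the $p_i$ therefore has mean squared norm at most $N\max_{l>K}\sigma_l^2\le N\Sigma^{1/2}$, after averaging over labels and colors. By Jensen's inequality, the same bound holds for $\Psi_i''$.

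In both cases the bound is at most $N^2d^{-K/4}\le N^{-2}\le1/d$. ∎

## APPENDIX B: PROOFS OF THEOREM 2 AND COROLLARY 3

Consider any Gaussian polynomial
$$g(x)=\sum_{l=1}^kc_l\sum_{|S|=l}\xi_Sx^S\qquad\text{with}\qquad c_l^2\le(b/d)^l.\tag{B.1}$$
For large $d$, the function $G_1+\dots+G_k$ has this form with $b=6\lambda$.

**Lemma B.1.** *There are a constant $L_0=L_0(b)\ge1$ and a random variable $L$ with $EL^{2d}\le L_0^{2d}$ such that*
$$|\nabla g(y)|\le L,\qquad\|\nabla^2g(y)\|_{\rm op}\le L/\sqrt d$$
*for all $y\in\mathbb C^d$ with $|y|\le2\sqrt d$. In particular, $P(L>2L_0)\le4^{-d}$.*

*Proof.* Let $T_l$ be the symmetric $l$-linear form of the degree $l$ part of $g$. At real unit vectors, it is normal with variance at most $c_l^2/l!$. Its real operator norm is at most $2^l$ times its largest absolute value on a product of $1/2$-nets, which has at most $5^{dl}$ points. Bounding a maximum of powers by their sum gives
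$$(E\|T_l\|_{\rm op}^{2d})^{1/(2d)}\le2^l5^{l/2}\sqrt{2d}\ |c_l|/\sqrt{l!}.$$
Complex arguments cost at most another factor $2^l$. So $L=\sum_ll^24^ld^{(l-1)/2}\|T_l\|_{\rm op}$ satisfies both derivative bounds. Its $L^{2d}$ norm is at most $\sqrt2\sum_{l\ge1}l^28^l(5b)^{l/2}/\sqrt{l!}<\infty$. ∎

**Lemma B.2.** *Fix $k\ge2$ and $b$. Let $\beta$ exceed a constant depending on $k$ and $b$, and let $J=\lceil2\log d/\log\beta\rceil+4$. There is a random increasing polynomial $f$ of degree at most $(k-1)J+1$ such that*
$$E\|f-\beta\ell-g\|^2\le C_{k,b}\,\beta^{-2}+o(1).$$

*Proof.* Put $a=\beta/\sqrt d$. Define power series in $\zeta$ by
$$u=\mathbf 1+\frac\zeta{2a}\nabla g(x\circ u)=\sum_{j\ge0}\zeta^ju^{(j)},$$
$$\Phi=\zeta g(x\circ u)+a\sum_ix_i(2u_i-u_i^2)=\sum_{j\ge0}\zeta^j\Phi_j.$$
The first equation makes the expression for $\Phi$ stationary in $u$. Hence
$$\frac{\partial\Phi}{\partial x_i}=\zeta u_i\,(\partial_ig)(x\circ u)+a(2u_i-u_i^2)=au_i^2.\tag{B.2}$$
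Also $\Phi_0=\beta\ell$ and $\Phi_1=g$. By induction, $u^{(j)}$ is a polynomial of degree at most $(k-1)j$ in $x$ and at most $j$ in $\xi$. By (B.2), $\Phi_j$ has degree at most $(k-1)j+1$ in $x$.

Let $x\in\Omega$ and $|\zeta|\le\beta/L$. By Lemma B.1, the map defining $u$ sends the complex ball $|u-\mathbf 1|\le\sqrt d$ into itself and contracts it by the factor $1/2$. Its fixed point is analytic in $\zeta$. Cauchy's estimate and (B.2) give
$$|u^{(j)}|\le\sqrt d\,(L/\beta)^j,\qquad|\partial_i\Phi_j|\le ad\,(2L/\beta)^j.\tag{B.3}$$

Suppose that $\beta\ge16L_0^2$ and $L\le2L_0$. Then the series converge at $\zeta=1$, and $2L/\beta\le\beta^{-1/2}\le1/4$. Consequently,
$$\sum_{j>J}|\partial_i\Phi_j|\le ad\beta^{-J/2}\le a\beta^{-2}.\tag{B.4}$$
By (B.2) and (B.4), $\sum_{j\le J}\Phi_j+\ell/\beta$ is increasing. Let $f$ be this polynomial minus its mean. When $L>2L_0$, take $f=\beta\ell$, which contributes $o(1)$ to the mean squared error.

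Exchangeability of the coordinates and (B.3) give $E_{\xi,x}(u_i^{(j)})^2\le(L_0/\beta)^{2j}$ for $j\le J$, since $J\le d$ for large $d$. Under any log-concave probability measure, a polynomial of degree $q$ satisfies $\|\cdot\|_4\le C^q\|\cdot\|_2$ with an absolute constant $C$ (Carbery and Wright 2001). Apply this to $u_i^{(j)}$, which has degree at most $kj$ in $(\xi,x)$. With (B.2) and Hölder's inequality, we obtain
$$(E_{\xi,x}|\nabla\Phi_j|^2)^{1/2}\le\beta(j+1)(C^kL_0/\beta)^j.$$
For large $\beta$, the sum over $2\le j\le J$ is $O(1/\beta)$. The proof is completed by the Poincaré inequality on $\Omega$,
$$\|\phi-\langle\phi,1\rangle\|^2\le\frac4{\pi^2}\sum_i\|\partial_i\phi\|^2.\tag{B.5}$$
∎

*Proof of Theorem 2(a).* Apply Lemma B.2 to $g=G_1+\dots+G_k$, add the constant $G_0$, and use (4). ∎

*Proof of Theorem 2(b).* With $c_1$ as in (3), let
$$f_0=G_0+\sum_i(\beta/\sqrt d+c_1\xi_i)_+\,x_i.$$
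This is the projection of $\beta\ell+G_0+G_1$ onto $\mathcal A\cap\mathcal M$. By (5), $E\|Y-f_0\|^2=\mathcal E(\mathcal A\cap\mathcal M)+o(1)$. Also $\|Y-f_0\|\le\|G\|$.

Select the $d'=\lfloor d/10\rfloor$ inputs with the largest $\xi_i$. With probability tending to one, all of them have $\xi_i\ge1$. Let $g$ consist of the terms of $G_2$ that involve only selected inputs. Given the selection, $g$ has the form (B.1) in $d'$ variables. Moreover, $\langle Y-f_0,g\rangle=\|g\|^2$ and $E\|g\|^2\to\nu=\nu_2/100$.

Let $\ell'$ be the sum of the selected inputs divided by $\sqrt{d'}$. For a large constant $\beta'$, Lemma B.2 gives an increasing polynomial $\beta'\ell'+g+h$ of degree $O(\log d)$ with $E\|h\|^2\le\nu^2/4$ for large $d$. Since $c_1\sqrt{d'}$ has a positive limit, we can fix $s\in(0,\nu/8]$ with $s\beta'\le c_1\sqrt{d'}$ for large $d$.

The polynomial $f=f_0+s(g+h)$ is increasing whenever all selected $\xi_i\ge1$. Otherwise take $f=f_0$. As $E\|G\|^4\le3$, the exceptional event changes the expected cross term by $o(1)$. Thus
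$$E\|Y-f\|^2\le E\|Y-f_0\|^2-2s(\nu-\nu/2)+4s^2+o(1)\le\mathcal E(\mathcal A\cap\mathcal M)-s\nu/2+o(1).\ ∎$$

*Proof of Corollary 3.* The function $g=3Z_2$ satisfies (B.1) with $b=6$. On the event $L\le2L_0$, the function $\Phi$ at $\zeta=1$ equals $a\,x^Tu$. So $F$ is well defined and increasing. By (B.4) and (B.5), it is within $2/\beta$ of the polynomial $f$ of Lemma B.2.

For large $\beta$ and $d$, Markov's inequality now gives $\|F-\beta\ell-g\|\le\epsilon/2$ with probability at least $1-\epsilon/2$. Since $\|g\|\to1$ in probability, the three upper bounds follow.

If $\phi\in\mathcal F\cap\mathcal M$ and $\|F-\phi\|\le1$, then $\|\phi\|$ is bounded in terms of $\beta$. By Proposition 1, $\langle\phi,g\rangle\to0$ in probability, uniformly over such $\phi$. Hence
$$\|F-\phi\|\ge\langle F-\phi,g\rangle/\|g\|\ge1-\epsilon/2-o_P(1).\ ∎$$

## APPENDIX C: PROOFS OF THEOREM 3 AND COROLLARY 2

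*Proof of Theorem 3.* Let $H=Q-\psi$. The eigenvalues of its Hessian lie in $[-3\Lambda,-\Lambda]$. Let $\bar H(x)$ be the maximum in (8) and $y^*$ its maximizer. Both $\bar H$ and $\psi$ are increasing, and so is $\tilde Q$.

The map $y\mapsto y+\nabla H(y)/(2\Lambda)$ is $1/2$-Lipschitz. Truncation to $\prod_i[-1,x_i]$ is 1-Lipschitz both in its argument and in $x$. Thus Step 2 of the algorithm is a contraction, and its fixed point $y^*$ is a Lipschitz function of $x$.

At the maximum, $\partial_iH(y^*)>0$ implies $y_i^*=x_i$, and $\partial_iH(y^*)<0$ implies $y_i^*=-1$. For $y'\le x'$ in $\Omega$, concavity therefore gives
$$H(y')\le H(y^*)+\nabla H(y^*)^T(y'-y^*)\le\bar H(x)+\{\nabla H(y^*)\}_+^T(x'-x).$$
So $\{\nabla H(y^*)\}_+$ is a supergradient of $\bar H$ at $x$. It is Lipschitz in $x$, and hence it is the gradient.

Write $z_-=(-z)_+$. Strong concavity and the optimality of $y^*$ give
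$$\Lambda|y^*-x|^2\le\{\nabla H(x)-\nabla H(y^*)\}^T(y^*-x)\le\nabla H(x)^T(y^*-x)\le|\nabla H(x)_-|\,|y^*-x|.$$
It follows that
$$|\nabla\tilde Q(x)-\nabla Q(x)|\le|\nabla H(y^*)-\nabla H(x)|+|\nabla H(x)_-|\le4|\nabla H(x)_-|.$$
Finally, $(\partial_iH)_-\le(4\Lambda-\partial_iQ)_+$. This shows that $y^*=x$ when $\min_i\partial_iQ(x)\ge4\Lambda$. Together with (B.5), it also gives (9). ∎

*Proof of Corollary 2.* Write $\partial_iQ(x)=\{\beta+g_i(x)\}/\sqrt d$. By (3), for large $d$, $g_i(x)$ is a zero mean normal variable with variance at most $6\lambda e^{6\lambda}$. On the event $L\le2L_0$, the right side of (9) contributes at most
$$C\sup_{i,x}E\{8L_0-\beta-g_i(x)\}_+^2\le Ce^{-c\beta^2}$$
to the expectation. On its complement, $\Lambda\le L/\sqrt d$, and the contribution is $o(1)$ by Lemma B.1. Combining this with (4) proves the first claim. The constants do not depend on $k$, so letting $k\to\infty$ proves the second. ∎

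## REFERENCES

Agler, J., McCarthy, J. E., and Young, N. J. (2012), "Operator Monotone Functions and Löwner Functions of Several Variables," *Annals of Mathematics*, 176, 1783–1826.

Bayati, M., Lelarge, M., and Montanari, A. (2015), "Universality in Polytope Phase Transitions and Message Passing Algorithms," *The Annals of Applied Probability*, 25, 753–822.

Bshouty, N. H., and Tamon, C. (1996), "On the Fourier Spectrum of Monotone Functions," *Journal of the ACM*, 43, 747–770.

Carbery, A., and Wright, J. (2001), "Distributional and $L^q$ Norm Inequalities for Polynomials Over Convex Bodies in $\mathbb R^n$," *Mathematical Research Letters*, 8, 233–248.

Chipman, H. A., George, E. I., McCulloch, R. E., and Shively, T. S. (2022), "mBART: Multidimensional Monotone BART," *Bayesian Analysis*, 17, 515–544.

Deronzier, M., López-Lopera, A. F., Bachoc, F., Roustant, O., and Rohmer, J. (2024), "Block-Additive Gaussian Processes Under Monotonicity Constraints," arXiv:2407.13402.

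DeVore, R. A. (1977), "Monotone Approximation by Polynomials," *SIAM Journal on Mathematical Analysis*, 8, 906–921.

Ferreira Pinto, R., Jr. (2024), "Directed Isoperimetry and Monotonicity Testing: A Dynamical Approach," arXiv:2404.17882.

Gal, C. S., and Gal, S. G. (2004), "Shape-Preserving Multivariate Polynomial Approximation in $C[-1,1]^m$," *International Journal of Mathematics and Mathematical Sciences*, 2004, 325–333.

Hvarfner, C., Hellsten, E. O., and Nardi, L. (2024), "Vanilla Bayesian Optimization Performs Great in High Dimensions," in *Proceedings of the 41st International Conference on Machine Learning*.

Kim, J., and Mak, S. (2026), "Isotonic Surrogate Modeling for Computer Experiments With Many Input Variables," arXiv:2609.35354.

Konovalov, V. N., and Leviatan, D. (2003), "Shape Preserving Widths of Sobolev-Type Classes of $s$-Monotone Functions on a Finite Interval," *Israel Journal of Mathematics*, 133, 239–268.

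Lange, J., and Vasilyan, A. (2023), "Agnostic Proper Learning of Monotone Functions: Beyond the Black-Box Correction Barrier," arXiv:2304.02700.

Lasry, J.-M., and Lions, P.-L. (1986), "A Remark on Regularization in Hilbert Spaces," *Israel Journal of Mathematics*, 55, 257–266.

Lin, L., and Dunson, D. B. (2014), "Bayesian Monotone Regression Using Gaussian Process Projection," *Biometrika*, 101, 303–317.

López-Lopera, A. F., Bachoc, F., and Roustant, O. (2022), "High-Dimensional Additive Gaussian Processes Under Monotonicity Constraints," in *Advances in Neural Information Processing Systems* (Vol. 35).

Nualart, D., and Peccati, G. (2005), "Central Limit Theorems for Sequences of Multiple Stochastic Integrals," *The Annals of Probability*, 33, 177–193.

O'Donnell, R. (2014), *Analysis of Boolean Functions*, New York: Cambridge University Press.

Tan, M. H. Y. (2017), "Monotonic Metamodels for Deterministic Computer Experiments," *Technometrics*, 59, 1–10.

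Wu, C. F. J., and Hamada, M. S. (2009), *Experiments: Planning, Analysis, and Optimization* (2nd ed.), New York: Wiley.
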